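# Sparse β model for directed networks with forbidden pairs

Claude

*Autonomous unpublished manuscript*

## Public summary

- Without self-loops, a lexicographic sort of the degrees gives the exact l₀-constrained fit.
- With one more forbidden target per node and unbounded parameters, that fit is NP-hard.
- With one such target and parameters of size O(log n), the fit takes quasi-polynomial time, which is necessary under the exponential time hypothesis.

**Abstract:** The l₀-constrained maximum likelihood estimator of the directed sparse β model is known to be computable by sorting degrees when every ordered pair, including each self-loop, may be an edge. We ask how many pairs can be forbidden before the estimator becomes hard to compute. Suppose that self-loops are forbidden and that each node has at most k further forbidden targets. For k = 0, two lexicographic orders give optimal supports for every network and every sparsity level. These supports also maximize the probability of exact recovery when the support sizes are known and the two parameter vectors are independently and uniformly permuted. For k = 1 and unbounded parameters, the optimal log-likelihood at prescribed sparsity levels is NP-hard to approximate within n^{1−η}, for any fixed η > 0. If the parameters are bounded by c log n with c ≥ 3, the case k = 1 can be solved to accuracy 1/n in time n^{O(log² n)}, but not in time n^{o(log n)} under the exponential time hypothesis. The case k = 2 is NP-hard under the same bound.

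**Keywords:** statistical network model; degree heterogeneity; l₀-constrained likelihood; structural zeros; computational complexity

**2020 Mathematics Subject Classification:** 05C80; 62F30; 68Q17

## 1 Introduction

In most directed networks some edges are impossible by design. A respondent cannot nominate herself, and she may also be barred from nominating her spouse or her supervisor. Such pairs carry no information and must be left out of the likelihood.

The $p_1$ model [1] and the β model [2, 3] describe degree heterogeneity through nodal parameters. Ref. [4] made these parameters sparse. For undirected networks, it showed by a monotonicity lemma that the best support consists of the nodes of largest degree. Ref. [5] gave an iterative $l_0$ method for an undirected variant with effects of both signs. For directed networks, Ref. [6] used an $l_1$ penalty. Ref. [7] introduced the directed sparse β model (DSβM) and obtained a monotonicity lemma by allowing self-loops. It regards the lemma as inapplicable without them, and supports degree sorting in that case by simulation.

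The self-loops thus appear to be what makes the problem tractable. This raises a question that does not seem to have been studied: *how many forbidden pairs per node can the $l_0$-constrained estimator tolerate?* We show that forbidding self-loops costs nothing, provided that ties are broken correctly. One further forbidden target per node rules out polynomial time in the worst case, under standard complexity assumptions. Table 1 gives the classification.

**Table 1.** Complexity of approximating the optimal log-likelihood at prescribed sparsity levels. Here $c\ge3$ is fixed and ETH is the exponential time hypothesis. Upper bounds hold at additive error $1/n$, and lower bounds at additive error $n^{1-\eta}$.

| Forbidden targets besides the node itself | Parameters bounded by $c\log n$ | Unbounded parameters |
|---|---|---|
| $k=0$ | sorting and one convex program | sorting and one convex program |
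| $k=1$ | time $n^{O(\log^2 n)}$; not $n^{o(\log n)}$ under ETH | NP-hard |
| $k\ge2$ | NP-hard | NP-hard |

Several ideas come from earlier work. Our argument for $k=0$ refines the monotonicity lemmas of Refs. [4, 7]. Lexicographic orders of degree pairs are classical in the construction of digraphs with given degrees [8], and the proof of optimal selection follows the transposition method of ranking theory [9]. The lower bound for $k=1$ passes through Euclidean norm maximization over zonotopes, whose hardness in terms of the dimension was established in Refs. [10, 11]. Our contribution at that step is to realize this geometric problem inside a network likelihood.

Section 2 defines the model, Section 3 states the results, and Section 4 concludes. All proofs are in the supporting information at the end.

## 2 Directed sparse β models with forbidden pairs

Let $[n]=\{1,\dots,n\}$, $\psi(x)=\log(1+e^x)$ and $\sigma=\psi'$. A set $Z\subset[n]^2$ of forbidden pairs is given. It contains every pair $(i,i)$ and, for each $i$, at most $k$ pairs $(i,j)$ with $j\ne i$. The adjacency matrix $A$ vanishes on $Z$. Its other entries are independent, with

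$$\mathbb P(A_{ij}=1)=\sigma(\mu+\alpha_i+\beta_j).$$

Write $d_{i+}$, $d_{+j}$ and $d_+$ for the out-degrees, the in-degrees and the number of edges. The negative log-likelihood is

$$l(\mu,\alpha,\beta)=\sum_{(i,j)\notin Z}\psi(\mu+\alpha_i+\beta_j)-\mu d_+-\sum_i\alpha_id_{i+}-\sum_j\beta_jd_{+j}.\tag{1}$$

A pair with logit $x=\mu+\alpha_i+\beta_j$ contributes $\psi(-x)$ if it is an edge and $\psi(x)$ otherwise. Both contributions are nonnegative and 1-Lipschitz in $x$.

For integers $0\le s_1,s_2\le n-1$ and $1\le M\le\infty$, let $\Theta(s,M)$ be the set of real parameters satisfying

$$|\mu|\le M,\qquad 0\le\alpha_i,\beta_j\le M,\qquad \|\alpha\|_0\le s_1,\qquad\|\beta\|_0\le s_2.$$

We study

$$V=\inf_{\Theta(s,M)}l,\tag{2}$$

with $(A,Z,s_1,s_2)$ as input. Both columns of Table 1 occur in Ref. [7]: its estimator is defined with $M=\infty$, and its risk bound uses a box of size $O(\log n)$.

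## 3 Parameter estimation with forbidden pairs

### 3.1 MLE when only self-loops are forbidden

The *out-order* lists the nodes by decreasing out-degree, breaking ties by decreasing in-degree and then by label. The *in-order* lists them by decreasing in-degree, breaking ties by decreasing out-degree and then by label. Let $\widehat S$ be the first $s_1$ nodes of the out-order and $\widehat T$ the first $s_2$ nodes of the in-order.

**Theorem 1.** Let $k=0$. For any $(\mu,\alpha,\beta)$, let $\alpha^\downarrow$ and $\beta^\downarrow$ be the rearrangements of $\alpha$ and $\beta$ that are nonincreasing along the out-order and the in-order, respectively. Then

$$l(\mu,\alpha^\downarrow,\beta^\downarrow)\le l(\mu,\alpha,\beta).$$

Moreover, every minimizer in (2) satisfies $\hat\alpha_i\ge\hat\alpha_j$ if $d_{i+}>d_{j+}$, and $\hat\beta_i\ge\hat\beta_j$ if $d_{+i}>d_{+j}$.

The reason is that a missing loop accounts for less than one edge, while distinct degrees differ by at least one. The rule for ties matters. If $d_{i+}=d_{j+}$, $\alpha_i<\alpha_j$ and $\beta_i>\beta_j$, the proof shows that exchanging $\alpha_i$ and $\alpha_j$ strictly improves the likelihood.

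**Corollary 1.** Let $k=0$. Then $V$ equals the value of the convex program obtained from (2) by requiring $\operatorname{supp}\alpha\subset\widehat S$ and $\operatorname{supp}\beta\subset\widehat T$. For $0<\varepsilon<1$, a feasible point with $l\le V+\varepsilon$ can be found in time polynomial in $n$ and $\log(1/\varepsilon)$, including when $M=\infty$.

In particular, $n^2$ convex fits suffice to minimize BIC over all supports in a network without loops. The same sets have an exact statistical optimality property.

**Theorem 2.** Let $k=0$. Fix $\mu$ and nonnegative $\alpha,\beta$ with $\|\alpha\|_0=s_1$ and $\|\beta\|_0=s_2$. Permute $\alpha$ and $\beta$ independently and uniformly at random, and then generate $A$. Among all rules based on $A$, including those that know the unpermuted parameters, $(\widehat S,\widehat T)$ maximizes the probability of recovering both supports.

No condition on $n$, the density or the signal strength is needed.

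### 3.2 MLE with further forbidden pairs

ETH asserts that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$.

**Theorem 3.** Fix $\eta\in(0,1)$ and $c\ge3$. Consider the task of approximating $V$ within additive error $n^{1-\eta}$.

(i) For $k=1$ and $M=\infty$, the task is NP-hard.

(ii) For $k=1$ and $M=c\log n$, it cannot be done in time $n^{o(\log n)}$ unless ETH fails.

(iii) For $k=2$, it is NP-hard both for $M=c\log n$ and for $M=\infty$.

Since $l$ is easy to evaluate, the same bounds apply to finding a nearly optimal parameter. When $M=c\log n$, the error $n^{1-\eta}$ is close to the largest possible. Indeed, the nondiagonal forbidden pairs change (1) by at most $kn(3M+1)$, so the sorted supports are always within that amount of optimal.

For $k=1$, the graph formed by the forbidden pairs has at most one cycle in each component, which is too simple to cause hardness by itself. The hardness comes from the way in which selecting a node shifts the fitted parameters of all other nodes. A bound on the parameters limits the effective dimension of this interaction, and this leads to the next result.

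**Theorem 4.** Let $k=1$, $M<\infty$ and $0<\varepsilon<1$. A point of $\Theta(s,M)$ with $l\le V+\varepsilon$ can be found in time

$$\exp\{O(M\log^2(nM/\varepsilon))\}.$$

For $M=c\log n$ and $\varepsilon=1/n$, this is $n^{O(\log^2n)}$.

Hence the task in Theorem 3(ii) is not NP-hard unless all of NP can be solved in quasi-polynomial time. Under ETH, it is neither polynomial nor NP-hard.

## 4 Conclusions

The DSβM does not need self-loops. When they are the only forbidden pairs, lexicographic sorting solves the $l_0$-constrained problem and is an optimal selection rule in the sense of Theorem 2. With one further forbidden target per node, the complexity depends on the range allowed for the parameters. With two, the problem is NP-hard even in a logarithmic range.

The lower bounds are worst-case statements, and their instances are dense and have large $s_1,s_2$. They concern prescribed sparsity levels and do not apply to a penalty linear in $\|\alpha\|_0+\|\beta\|_0$. For such a penalty, with $\mu$ fixed and the parameters on a grid, the minimum-cut method of Ref. [12] applies. One logarithmic factor remains between the exponents in Theorems 3(ii) and 4.

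## Supporting information

### S1 Proofs of Theorem 1 and Corollary 1

Fix nodes $i\ne j$ and numbers $a\ge a'$, $b\ge b'$. Consider the four ways of assigning $a,a'$ to $\alpha_i,\alpha_j$ and $b,b'$ to $\beta_i,\beta_j$, with all other coordinates fixed. Put $x=1$ when $a$ goes to $i$ and $x=0$ otherwise, and define $y$ in the same way from $b$.

The sum of $\psi$ over all $n^2$ pairs is the same for the four assignments. Subtracting its diagonal gives

$$-l=\text{const}+c_1x+c_2y+c_3\mathbf 1\{x=y\},\tag{3}$$

where

$$c_1=(d_{i+}-d_{j+})(a-a'),\qquad c_2=(d_{+i}-d_{+j})(b-b'),$$

$$c_3=\int_{a'}^a\!\int_{b'}^b\sigma'(\mu+u+v)\,dv\,du\ge0.$$

Since $\int_{\mathbb R}\sigma'=1$, we have $c_3<a-a'$ whenever $a>a'$. Also $c_3>0$ if $a>a'$ and $b>b'$.

Suppose that $i$ precedes $j$ in the out-order and $\alpha_i<\alpha_j$. There are two cases.

(a) If $d_{i+}>d_{j+}$, then $c_1\ge a-a'>c_3$. Exchanging $\alpha_i$ and $\alpha_j$ strictly decreases $l$.

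(b) If $d_{i+}=d_{j+}$, then $i$ also precedes $j$ in the in-order. Thus $c_1=0$ and $c_2\ge0$, and $(x,y)=(1,1)$ maximizes (3). Exchanging $\alpha_i,\alpha_j$, and also $\beta_i,\beta_j$ if $\beta_i<\beta_j$, does not increase $l$.

The symmetric statements hold for $\beta$. Each move reduces the total number of inversions of $\alpha$ along the out-order and of $\beta$ along the in-order. The process therefore ends at $(\alpha^\downarrow,\beta^\downarrow)$. Case (a) and its counterpart for $\beta$ give the assertion about minimizers, which proves Theorem 1.

The set $\Theta(s,M)$ is invariant under rearrangement, so the first claim of Corollary 1 follows. For the second, put $G=\log(2n^2/\varepsilon)$ and sort the numbers $0$, $\mu$, $\mu+\alpha_i$ and $-\beta_j$. Keeping $0$ fixed, shorten every gap longer than $G$ to length $G$. This preserves all constraints.

Each logit is a difference of two of these numbers. If it changes, it keeps its sign and moves toward zero, and its absolute value remains at least $G$. Hence $l$ increases by at most $n^2e^{-G}=\varepsilon/2$. We may thus replace $M$ by $\min\{M,(2n+1)G\}$ and apply the ellipsoid method to the convex program. ∎

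### S2 Proof of Theorem 2

The posterior probability of supports $(S,T)$ is proportional to $w(S,T)$, the sum of $e^{-l}$ over the pairs of permutations giving these supports. It suffices to show that $(\widehat S,\widehat T)$ maximizes $w$.

Suppose that $i$ precedes $j$ in the out-order, $i\notin S$ and $j\in S$. Let $S'$ be $S$ with $j$ replaced by $i$. Group the pairs of permutations into quadruples by applying the transposition $(i\,j)$ to either member. Within each quadruple, (3) applies.

In case (a), $w(S',T)\ge w(S,T)$ term by term.

In case (b), suppose first that $T$ contains exactly one of $i,j$, and let $T'$ be the version containing $i$. Each relevant quadruple contributes its largest term to $w(S',T')$ and one term to $w(S,T)$. Hence $w(S',T')\ge w(S,T)$.

Suppose next that $T$ contains both or neither of $i,j$. Up to a common factor, a quadruple contributes $e^{c_2+c_3}+1$ to $w(S',T)$ and $e^{c_2}+e^{c_3}$ to $w(S,T)$. The difference is $(e^{c_2}-1)(e^{c_3}-1)\ge0$.

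The same holds with the roles of $S$ and $T$ exchanged. Every move decreases the sum of the out-ranks in $S$ and the in-ranks in $T$, so the process ends at $(\widehat S,\widehat T)$. ∎

### S3 From tables to networks

A *table* is a 0/1 array with row set $I$ and column set $J$, where $|J|\ge2$. It has at most $k$ forbidden cells in each row and a budget $b<|J|$. Its size is $n_0=|I|+|J|$, and its loss is

$$L(a,\beta)=\sum_{(i,j)\text{ allowed}}\{\psi(a_i+\beta_j)-A_{ij}(a_i+\beta_j)\}.$$

Let $V_0$ be the infimum over $a\in\mathbb R^I$ and $\beta\ge0$ with $\|\beta\|_0\le b$. For a column whose allowed cells are all ones, we permit $\beta_j=\infty$, which gives that column zero loss.

**Lemma 1.** Suppose that $V_0$ is attained at a point whose finite coordinates have absolute value at most $K$, where $1\le K\le n_0$. For each integer $q\ge1$, one can construct an instance of (2) with the same $k$ and with $n=q|I|+|J|$ such that, whenever $M\ge2K+2\log n$,

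$$qV_0\le V\le qV_0+O\{n_0^2(K+\log n)\}.$$

*Proof.* Create $q$ *row nodes* for each row and one *column node* for each column. From row nodes to column nodes, copy the table and its forbidden cells. Every node sends an edge to every row node other than itself, and there are no edges among column nodes. Set $s_1=n-1$ and $s_2=q|I|+b$.

For the lower bound, suppose that a row node $i$ has $\beta_i=0$ and a column node $j$ has $\beta_j=x>0$. Let $z$ be the number of forbidden pairs with head $j$. Then $d_{+i}=n-1$, while $d_{+j}\le n-z-1$ because $j$ receives no edge from another column node. Exchanging $\beta_i$ and $\beta_j$ changes $l$ by at most

$$-x(d_{+i}-d_{+j})+zx\le0.$$

After repeating this exchange, at most $b$ column nodes have positive $\beta$. Each of the $q$ copies of the table then contributes at least $V_0$, and all other pairs contribute nonnegative amounts.

For the upper bound, start from the given optimum and set $\mu=\min_i a_i$. Take $\alpha=a_i-\mu$ on copies of row $i$, and $\alpha=0$ on column nodes. Use $\beta=K+2\log n$ on row nodes and in place of $\infty$. Each edge into such a node costs at most $n^{-2}$. Each pair of column nodes costs at most $2K+2\log n+1$. ∎

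Take $q=n_0^C$, with $C$ a large constant depending on $\eta$. Lemma 1 then has the following consequence.

**(∗)** An approximation of $V$ within $n^{1-\eta}$ determines $V_0$ within $n_0^{-3}$. This holds for $M=\infty$. If $K=O(\log n_0)$, it also holds for every $M\ge3\log n$, on taking $C$ large enough.

### S4 A longest signed sum

For vectors $w_1,\dots,w_N$, write

$$\omega=\max_{\epsilon\in\{\pm1\}^N}\Big|\sum_j\epsilon_jw_j\Big|^2,$$

where $|\cdot|$ is the Euclidean norm. The next lemma is a form of the hardness results in Refs. [10, 11]. We include a proof because we need explicit bounds on the lengths and the gap.

**Lemma 2.** Let $G$ be a graph on $[\nu]$ with at least one edge, where $\nu$ is sufficiently large. Let $2\le r\le\nu$ and $R=\nu^{10}$. In polynomial time one can compute $\tau$ and rational vectors $w_1,\dots,w_N\in\mathbb R^{r+1}$, with $2N\le R$ and $|w_j|\le R$, such that $\omega\ge\tau$ if $G$ has an $r$-clique and $\omega\le\tau-1/R$ otherwise.

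*Proof.* On $\mathbb R^r$, consider the linear forms $x_a$ for $a\in[r]$ and $x_a+3\nu x_b$ for $a<b$. To each form of the first kind attach the set $Y=\{\pm1,\dots,\pm\nu\}$. To each form of the second kind attach the set

$$\{i+3\nu j:\ i,j\in Y,\ \{|i|,|j|\}\text{ is an edge of }G\}.$$

Denote the forms by $F_u$ and their sets by $Y_u$. Each $Y_u$ is symmetric about zero. Put

$$\Delta=\min_x\sum_u\operatorname{dist}(F_u(x),Y_u)^2.$$

An $r$-clique gives $\Delta=0$. Conversely, suppose that $\Delta<(3\nu+2)^{-2}$, and round the coordinates of a minimizer to $Y$. Each form of the second kind is then an integer at distance less than one from its set, so it belongs to that set. The map $(i,j)\mapsto i+3\nu j$ is injective on $Y^2$. Hence the absolute values of the rounded coordinates form an $r$-clique.

Change variables linearly so that $F_u(x)=\langle f_u,z\rangle$ and $\sum_u\langle f_u,z\rangle^2=|z|^2$. Then $|f_u|\le1$. Index by $j$ the gaps between consecutive elements of all the sets $Y_u$. Let $u(j)$, $\ell_j$ and $c_j$ be the set index, half-length and midpoint of gap $j$. For real $y$,

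$$2\sum_{j:u(j)=u}\ell_j|y-c_j|=y^2-\operatorname{dist}(y,Y_u)^2+(\max Y_u)^2.$$

Indeed, both sides are continuous, have slope $2y'$ where $y'$ is the nearest point of $Y_u$, and agree at $\max Y_u$.

Let $C_1=\sum_u(\max Y_u)^2$. Using $|X|^2=\max_z(2\langle X,z\rangle-|z|^2)$ and interchanging the maxima, we obtain

$$\max_\epsilon\Big\{\Big|\sum_j\epsilon_j\ell_jf_{u(j)}\Big|^2-2\sum_j\epsilon_j\ell_jc_j\Big\}=C_1-\Delta.$$

Take the vectors $(\ell_jf_{u(j)},-\nu^{-9}\ell_jc_j)$ together with $(0,\nu^9)$. There are $O(\nu^4)$ of them, and we may fix the sign of the last one to be positive. Since $\sum_j\ell_j|c_j|\le16\nu^6$,

$$\omega=\nu^{18}+C_1-\Delta+O(\nu^{-6}).$$

Rounding the entries to multiples of $\nu^{-30}$ preserves this formula. Take $\tau=\nu^{18}+C_1-\nu^{-3}$. ∎

### S5 Tables with one forbidden cell per row

**Lemma 3.** Given the vectors of Lemma 2, one can construct in time $R^{O(1)}$ a table with $k=1$ and numbers $C_0$ and $\kappa>0$ such that

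$$|V_0-(C_0-\kappa^2\omega)|\le\frac{\kappa^2}{10R},\qquad n_0^{-3}\le\frac{\kappa^2}{10R}.$$

The table has $n_0\ge R$ and satisfies the hypothesis of Lemma 1 with $K=O(r+\log R)$.

*Proof.* Put $D=r+4$ and $m=2NR^{C}$, where the absolute constant $C$ is chosen last. The symbol $\mathrm{poly}$ denotes a bound $R^{O(1)}$ whose exponent is absolute and does not depend on $C$.

**Step 1: Construction.** There are row classes $t=0,\dots,D$. Class 0 has $m_0=R^5m$ rows, and each other class has $m$ rows. There are column classes $u=0,\dots,D$. Class 0, the *baseline*, has $(D+2)m$ columns, and each other class has $m$ columns. These rows and columns form the *core*, which has no forbidden cells.

Define

$$p_0=\tfrac12,\qquad p_t=R^{-3}16^{-t}\ \ (t\ge1),\qquad a_t^\circ=\log\frac{p_t}{1-p_t},\qquad\beta_u^\circ=-a_u^\circ.$$

Tile block $(t,u)$ of the core with copies of an $m\times m$ circulant 0/1 matrix whose row sum is the integer nearest to $m\sigma(a_t^\circ+\beta_u^\circ)$.

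Add $2N$ further columns, called *items*, whose allowed cells are all ones. Partition the rows into groups $\Gamma_1,\dots,\Gamma_{2N}$, and forbid item $j$ to the rows in $\Gamma_j$. This group contains $m_0/(2N)$ rows of class 0 and $m/(2N)+v_{jt}$ rows of class $t\ge1$. The vectors $v_j\in\mathbb Z^D$ are chosen in Step 4, subject to

$$v_{N+j}=-v_j,\qquad\sum_tv_{jt}=\sum_ttv_{jt}=0,\qquad|v_{jt}|\le\frac m{2N}.\tag{4}$$

The budget is $b=Dm+N$.

**Step 2: A quadratic expansion.** Fix $\beta=0$ on the baseline. Let $\theta$ collect the row parameters and the other core column parameters, and let $\theta^\circ$ be given by the values in Step 1. For a vector $e$ of integers $0\le e_i\le N$ indexed by the rows, put

$$L_e(\theta)=L_{\rm core}(\theta)+\sum_ie_i\psi(-a_i),\qquad F(e)=\min_\theta L_e(\theta).$$

Let $H$ be the Hessian of $L_{\rm core}$ at $\theta^\circ$. The cells of block $(t,u)$ have weight $W_{tu}=\sigma'(a_t^\circ-a_u^\circ)$, and

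$$W_{tt}=\tfrac14,\qquad W_{t+1,t}\ge1/\mathrm{poly},\qquad W_{tu}\le16^{-|t-u|}\ \ (t,u\ge1).\tag{5}$$

The eigenvalues of $H$ lie in $[m/\mathrm{poly},\,m\cdot\mathrm{poly}]$. The upper bound follows from the row sums. For the lower bound, extend a vector $h$ by zero on the baseline. By the triangle inequality, the mean of $(h_i+h_j)^2$ over a block is at least the squared difference between the root mean squares of $h$ on its row class and on its column class. The blocks $(t,t)$ and $(t+1,t)$ connect every class to the baseline. By (5), each root mean square is therefore at most $\mathrm{poly}\cdot(h^\top Hh)^{1/2}/m$, which gives the bound.

Let $g_e=\nabla L_e(\theta^\circ)$. By the rounding in Step 1, its entries are at most $\mathrm{poly}$ in absolute value, so $|g_e|\le\mathrm{poly}\cdot\sqrt m$. Taylor's formula gives

$$L_e(\theta^\circ+h)=L_e(\theta^\circ)+g_e^\top h+\tfrac12h^\top Hh+O(\mathrm{poly}\cdot m|h|^3+N|h|^2).$$

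On a sphere of suitable radius $\mathrm{poly}/\sqrt m$, we have $g_e^\top h+\frac12h^\top Hh\ge1$. Inside and on this sphere, the remainder is $O(\mathrm{poly}/\sqrt m)$. The function $L_e$ is strictly convex. Its unique minimizer therefore lies within $\mathrm{poly}/\sqrt m$ of $\theta^\circ$, and

$$F(e)=L_e(\theta^\circ)-\tfrac12g_e^\top H^{-1}g_e+O(\mathrm{poly}/\sqrt m).\tag{6}$$

**Step 3: The effect of selecting items.** Let $T$ be a set of $N$ items. Give them $\beta=\infty$ and give the other items $\beta=0$. The loss is then $L_{e(T)}$, where $e_i(T)=N$ on $\bigcup_{j\in T}\Gamma_j$ and $e_i(T)=N-1$ elsewhere. Put

$$\xi=m^{-1}\sum_{j\in T}v_j.$$

Half of the rows of class 0, and $m(\frac12+\xi_t)$ rows of class $t\ge1$, have $e_i=N$. For $t\ge1$, the quantity $\psi(-a_t^\circ)=3\log R+t\log16$ is affine in $t$. By (4), $L_{e(T)}(\theta^\circ)$ therefore depends neither on $T$ nor on the $v_j$.

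Split $H$ and $g=g_{e(T)}$ into row and column parts. The block $H_{11}$ is diagonal, with entry $m\lambda_t$ on class $t$, where

$$\lambda_t=(D+2)W_{t0}+\sum_{u\ge1}W_{tu}\in[\tfrac14,\mathrm{poly}].$$

With $H'=H_{22}-H_{21}H_{11}^{-1}H_{12}$ and $y=g_2-H_{21}H_{11}^{-1}g_1$, we have

$$g^\top H^{-1}g=g_1^\top H_{11}^{-1}g_1+y^\top H'^{-1}y.$$

The entry of $g_1$ at a row $i$ of class $t$ is a class constant minus $(1-p_t)e_i$. The first term is thus affine in $\xi$, with linear coefficients bounded by $\mathrm{poly}$. The vector $y$ is constant on column classes, and its $D$ class values form the vector

$$y^\circ+B\xi,\qquad B_{ut}=W_{tu}(1-p_t)/\lambda_t\quad(1\le t,u\le D),$$

where $y^\circ$ is fixed and $|y^\circ|\le\mathrm{poly}$.

By (5), the symmetric matrix $(W_{tu})_{t,u\ge1}$ has eigenvalues at least $\frac14-\frac2{15}>0$. Hence the singular values of $B$ lie in $[1/\mathrm{poly},\mathrm{poly}]$.

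On class-constant vectors, $H'$ acts as $m\Omega$ for a symmetric $D\times D$ matrix $\Omega$. The eigenvalues of a Schur complement lie between the extreme eigenvalues of $H$, so those of $\Omega$ lie in $[1/\mathrm{poly},\mathrm{poly}]$. Each class has $m$ columns, and so

$$y^\top H'^{-1}y=(y^\circ+B\xi)^\top\Omega^{-1}(y^\circ+B\xi).$$

Substitution into (6) yields

$$F(e(T))=C_0-\langle\gamma,\xi\rangle-Q(\xi)+O(\mathrm{poly}/\sqrt m),\qquad Q(\xi)=\tfrac12\xi^\top B^\top\Omega^{-1}B\xi.\tag{7}$$

Here $|\gamma|\le\mathrm{poly}$, and the eigenvalues of $Q$ lie in $[1/\mathrm{poly},\mathrm{poly}]$. The quantities $C_0$, $\gamma$ and $Q$ do not depend on $T$ or on the $v_j$. They can be computed from the core, to any inverse polynomial accuracy, in polynomial time.

**Step 4: Choice of the groups.** The subspace

$$\Big\{\xi\in\mathbb R^D:\ \sum_t\xi_t=\sum_tt\xi_t=\langle\gamma,\xi\rangle=0\Big\}$$

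has dimension at least $r+1$. Gram–Schmidt orthogonalization with respect to $Q$ gives a linear map $\Phi$ from $\mathbb R^{r+1}$ into it such that $Q(\Phi w)=|w|^2$ and $\|\Phi\|\le\mathrm{poly}$. Choose $\kappa=1/\mathrm{poly}$ so that $|\kappa\Phi w_j|\le1/(4N)$ for all $j$.

For $j\le N$, obtain $v_j$ by rounding coordinates $3,\dots,D$ of $m\kappa\Phi w_j$ to within one, and solving the two linear equations in (4) for the first two coordinates. This system has determinant one, so the solution is integral. Moreover, $|v_j-m\kappa\Phi w_j|\le\mathrm{poly}$. With $v_{N+j}=-v_j$, all of (4) holds.

Put $\epsilon_j=\mathbf1\{j\in T\}-\mathbf1\{N+j\in T\}$. Then $\xi=\kappa\Phi\sum_j\epsilon_jw_j+O(\mathrm{poly}/m)$. Each $\epsilon_j$ lies in $\{-1,0,1\}$, and every sign vector arises from some $T$. By (7) and convexity of the squared norm,

$$\min_{|T|=N}F(e(T))=C_0-\kappa^2\omega+O(\mathrm{poly}/\sqrt m).\tag{8}$$

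**Step 5: Other supports are worse.** On the core, let $\hat p_{ij}$ be the fitted probabilities at the minimizer defining $F(0)$. On the items, put $\hat p_{ij}=1$.

The likelihood equations show that, within the core, $\hat p$ has the observed row sums and nonbaseline column sums. Subtraction gives the correct total over the baseline. The minimizer is class-constant by uniqueness, so each baseline column sum is also correct. Consequently, for every $(a,\beta)$,

$$L(a,\beta)=F(0)+\sum_{(i,j)\text{ allowed}}\mathrm{KL}\big(\hat p_{ij}\,\|\,\sigma(a_i+\beta_j)\big),\tag{9}$$

where KL is the divergence between Bernoulli laws.

By (6), $L_{\rm core}(\theta^\circ)\le F(0)+\mathrm{poly}$. The terms $e_i\psi(-a_i^\circ)$ sum to $m_0(N-\frac12)\log2$ over class 0, and to $O(R^3m)$ over the other classes. Thus

$$F(e(T))\le L_{e(T)}(\theta^\circ)\le F(0)+m_0\{(N-\tfrac12)\log2+O(R^{-2})\}.\tag{10}$$

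Now take any feasible $(a,\beta)$, and let $U=\{j:\beta_j=0\}$. The budget gives $|U|\ge(D+2)m+N$. It also shows that $U$ contains at least $m$ baseline columns and at least $N$ nonbaseline columns, counting items among the latter.

For a row $i$ of class 0, let $b_i$ be the number of nonbaseline columns in $U$ that are allowed to $i$. By Step 2, $\hat p_{ij}=\frac12+O(\mathrm{poly}/\sqrt m)$ on the baseline, and $\hat p_{ij}\ge1-R^{-3}$ on the other columns.

If $|\sigma(a_i)-\frac12|>R^{-3}$, Pinsker's inequality shows that the baseline columns in $U$ contribute at least $mR^{-6}/2\ge N$ to (9) in row $i$. Otherwise, each of the $b_i$ columns contributes at least $\log2-O(R^{-3}\log R)$. In either case, row $i$ contributes at least

$$\min(b_i,N)\log2-O(R^{-2}\log R).$$

Suppose that the nonbaseline part of $U$ is not a set of exactly $N$ items. If it has more than $N$ elements, then every $b_i\ge N$. Otherwise it has $N$ elements, of which at most $N-1$ are items, and the average of $b_i$ over class 0 is at least $N-(N-1)/(2N)$. In both cases,

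$$L(a,\beta)\ge F(0)+m_0\Big\{\Big(N-\frac12+\frac1{2N}\Big)\log2-O(R^{-2}\log R)\Big\}.$$

This exceeds (10), since $2N\le R$ and $R$ is large.

In the remaining case, the bound on $|U|$ forces $U$ to consist of the whole baseline and $N$ items. If $T$ is the set of the other items, then $L(a,\beta)\ge F(e(T))$. Equality is attained by the minimizer of $L_{e(T)}$ together with $\beta=\infty$ on $T$. This point is feasible, because its nonbaseline core column parameters are close to $\beta_u^\circ>1$. Its finite coordinates are $O(D+\log R)$.

Hence $V_0$ equals the left side of (8). Taking $C$ large enough gives both inequalities in the lemma. ∎

### S6 Proof of Theorem 3

(i) By Lemmas 2 and 3, knowing $V_0$ within $n_0^{-3}$ determines $\omega$ within $1/(5R)$. This decides whether $G$ has an $r$-clique. The construction takes polynomial time, so (∗) proves NP-hardness.

(ii) Under ETH, 3-colorability of graphs with $h$ vertices cannot be decided in time $2^{o(h)}$ [13]. Given such a graph, put $r=\lceil\sqrt h\rceil$. Add isolated vertices and divide the vertex set into $r$ parts of size $r$.

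Form a graph $G$ whose $\nu=r3^r$ vertices are the 3-colorings of the individual parts. Join two colorings of different parts when their union is a proper coloring. Then $G$ has an $r$-clique exactly when the original graph is 3-colorable. If $G$ has no edge, the answer is immediate.

Otherwise, apply Lemmas 2 and 3. Since $r=O(\log\nu)$, we have $K=O(\log n_0)$, so (∗) applies with $M=c\log n$. The resulting network has $\log n=\Theta(\sqrt h)$. An algorithm with running time $n^{o(\log n)}$ would thus decide 3-colorability in time $2^{o(h)}$.

(iii) Finding the least number of edges crossing a bisection of a 3-regular graph is NP-hard [14]. Take such a graph with $2N\ge6$ vertices. Form a table with one row for each edge and one column of ones for each vertex, and forbid each edge its two endpoints. Add one column of zeros, and set $b=N$.

The loss increases with the parameter of the zero column and decreases with the other column parameters. It is therefore optimal to put $\beta=\infty$ on a set $T$ of $N$ vertices and $\beta=0$ elsewhere. The row of an edge $e$ then has one zero and $x=N-|e\setminus T|$ ones in the unselected columns. Its least loss is

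$$f(x)=(x+1)\log(x+1)-x\log x,$$

attained at $a=\log x$.

If $z$ edges cross the bisection, then $(3N-z)/2$ edges lie on each side. The total loss is

$$\frac{3N}2\{f(N)+f(N-2)\}+z\Big\{f(N-1)-\frac{f(N)+f(N-2)}2\Big\}.$$

Since $f''(x)=-1/\{x(x+1)\}$, the coefficient of $z$ is at least $1/\{2N(N+1)\}\ge n_0^{-2}$, where $n_0=5N+1$. Thus knowing $V_0$ within $n_0^{-3}$ determines the minimum bisection. We may take $K=\log N$, so (∗) applies for both choices of $M$. ∎

### S7 Proof of Theorem 4

Put $X=nM/\varepsilon$. Round every parameter toward zero on a grid of spacing $\varepsilon/(12n^2)$. This preserves feasibility and changes $l$ by at most $\varepsilon/4$. The grid has $X^{O(1)}$ points. We enumerate $\mu$ and regard it as fixed below.

We use the following standard bound [15, Theorem 8.2]. If a function is analytic and bounded by $C$ inside the Bernstein ellipse of parameter $\rho>1$ for an interval, then its Chebyshev interpolant of degree $p$ has uniform error at most $4C\rho^{-p}/(\rho-1)$ on that interval.

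For $a\in[0,M]$, the function $b\mapsto\psi(\mu+a+b)$ is analytic in $|\operatorname{Im}b|<\pi$. It is $O(M)$ inside the Bernstein ellipse for $[0,M]$ with semiminor axis $\pi/2$, and this ellipse has $\rho\ge1+\pi/M$. Hence, for some $p=O(M\log X)$, we can compute functions $\phi_t,\chi_t$ on the grid such that

$$\Big|\psi(\mu+a+b)-\sum_{t=0}^p\phi_t(a)\chi_t(b)\Big|\le\frac{\varepsilon}{8n^2}.$$

Here $\chi_t$ is a rescaled Chebyshev polynomial and $\phi_t(a)$ is its coefficient. After rounding, all these values are $O(M)$ and are integer multiples of a common unit $X^{-O(1)}$.

Write the sum of $\psi$ in (1) as the sum over all pairs minus the sum over $Z$. Up to error $\varepsilon/8$, $l$ then equals

$$\sum_{t=0}^p\Big(\sum_i\phi_t(\alpha_i)\Big)\Big(\sum_j\chi_t(\beta_j)\Big)+\Lambda,\tag{11}$$

where

$$\Lambda=-\mu d_+-\sum_i(\alpha_id_{i+}+\beta_id_{+i})-\sum_{(i,j)\in Z}\psi(\mu+\alpha_i+\beta_j).$$

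We evaluate the terms of $\Lambda$ with total numerical error at most $\varepsilon/8$.

Call $(\alpha_i,\beta_i)$ the *state* of node $i$. The *signature* of an assignment of states consists of the $2p+2$ inner sums in (11) and the two support sizes. Signatures add over nodes and take $X^{O(p)}$ values. A signature determines both feasibility and the first term of (11). It therefore suffices to minimize $\Lambda$ for each signature.

Each term of $\Lambda$ involves at most one node, or the two ends of a nondiagonal forbidden pair. Since $k=1$, every component of the multigraph formed by these pairs has at most one cycle. Enumerating the state of one node on that cycle leaves a forest.

Apply dynamic programming from the leaves. For each subtree, store the least partial sum of $\Lambda$ for every state of its root and every signature. Two such arrays can be merged in time $X^{O(p)}$. The components are processed separately and merged in the same way.

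This minimizes the approximation (11) over all feasible grid points in time

$$X^{O(p)}=\exp\{O(M\log^2X)\}.$$

The approximation differs from $l$ by at most $\varepsilon/4$, so the resulting point has $l\le V+3\varepsilon/4$. ∎

## References

[1] Holland P W, Leinhardt S. An exponential family of probability distributions for directed graphs. *Journal of the American Statistical Association*, **1981**, 76: 33–50.

[2] Chatterjee S, Diaconis P, Sly A. Random graphs with a given degree sequence. *Annals of Applied Probability*, **2011**, 21: 1400–1435.

[3] Yan T, Leng C, Zhu J. Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Annals of Statistics*, **2016**, 44: 31–57.

[4] Chen M, Kato K, Leng C. Analysis of networks via the sparse β-model. *Journal of the Royal Statistical Society: Series B*, **2021**, 83: 887–910.

[5] Shang E, Chen S, Wen C. Homogeneous pursuit in β model. arXiv: 2611.17609, **2026**.

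[6] Stein S, Leng C. An annotated graph model with differential degree heterogeneity for directed networks. *Journal of Machine Learning Research*, **2023**, 24: 5308–5376.

[7] Xu Z A, Feng Q Q. Sparse β model for the directed networks. *JUSTC*, **2025**, 55. DOI: 10.52396/JUSTC-2024-0139.

[8] Kleitman D J, Wang D L. Algorithms for constructing graphs and digraphs with given valences and factors. *Discrete Mathematics*, **1973**, 6: 79–88.

[9] Eaton M L. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, **1967**, 38: 124–137.

[10] Das A, Froese V, Grillo M, et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv: 2608.24865, **2026**.

[11] Dewasurendra P, Jayawardhana S. Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants. arXiv: 2608.16150, **2026**.

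[12] Ishikawa H. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **2003**, 25: 1333–1336.

[13] Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **2001**, 63: 512–530.

[14] Bui T N, Chaudhuri S, Leighton F T, et al. Graph bisection algorithms with good average case behavior. *Combinatorica*, **1987**, 7: 171–191.

[15] Trefethen L N. Approximation Theory and Approximation Practice. Philadelphia: SIAM, **2013**.
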